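\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{xspace}

\newcommand{\alg}{\textsc{Torrent}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\wo}{\w^\ast}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kany}{k_{\mathrm{any}}}
\newcommand{\kls}{k_{\mathrm{ls}}}
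\DeclareMathOperator{\supp}{supp}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Cubic Law for Robust Regression via Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adversarially corrupted responses the hard thresholding algorithm \alg of Bhatia, Jain and Kar can correct, given $n$ samples in $p$ dimensions. Let $\delta=(n-p)/n$. The original analysis cannot apply unless $\delta>1/\sqrt2$. In contrast, $L_1$ regression on a Gaussian design corrects a fraction of order $\delta/\log(2/\delta)$ of the responses for every $\delta$.

We prove that on Gaussian designs, with the trimming level matched to the number of corruptions, \alg corrects a fraction $\Theta(\delta^3/\log(2/\delta))$ and no more. For small $\delta$ we also locate the constant. Recovery from every starting point has a sharp threshold at $(1+o(1))\,\delta^3/(12\log(1/\delta))$, and the usual least squares start gains at most a factor of two. No choice of the trimming level takes the algorithm beyond $11\delta^{5/3}$.

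The obstruction is not special to Gaussian data. For \emph{every} design in general position and every trimming level, $1+(n-p)^2/p$ corruptions suffice to create a spurious fixed point, and the bound becomes cubic when the leverages are balanced. Thus no condition on such a design makes \alg globally convergent throughout the range in which $L_1$ regression succeeds on Gaussian data.
\end{abstract}

\begin{flushright}
\begin{minipage}{0.67\linewidth}
\textit{``\ldots it may even happen that the rejected observation is the one that would have supplied the best correction to the others.''}

\hfill D. Bernoulli, 1777 (translated by C. G. Allen).
\end{minipage}
\end{flushright}

\section{Introduction}

In robust least squares regression we observe a design $X=[\x_1,\dots,\x_n]\in\R^{p\times n}$ and responses
\begin{equation}\label{eq:model}
\y=X^\top\wo+\vb,\qquad \norm{\vb}_0\le\alpha n,
\end{equation}
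and must find $\wo$. An adversary chooses the corruption vector $\vb$ after seeing $X$. A classical approach is to reject the $\beta n$ points with the largest residuals, refit on the rest, and repeat. This is the concentration step of least trimmed squares \cite{RVD06}.

Bhatia, Jain and Kar \cite{BJK15} analyzed this iteration under the name \alg-FC. They proved exact recovery under a deterministic condition, stated in terms of the \emph{subset strong convexity} and \emph{smoothness} (SSC and SSS) of $X$. Gaussian designs meet the condition when $\alpha\le\beta$ are small constants and $n$ is a large multiple of $p$. In their experiments with random corruptions, the algorithm tolerated more corruptions than an $L_1$ solver. Later analyses of this and related thresholding methods \cite{BJKK17,JK17,SS19,SBRJ19} also take $n$ to be at least a large multiple of $p$.

Much more is known about $L_1$ regression. On Gaussian designs with $n\gg p$, it tolerates exactly the fractions below $0.239\ldots$ \cite{DMT07,KP19}. For any \emph{redundancy} $\delta=(n-p)/n$, it tolerates a fraction of order $\delta/\log(2/\delta)$ \cite{CT05,RV05}, while no method can tolerate more than $\delta/2$. Can the guarantee for \alg be improved to match this dependence on $\delta$? Existing lower bounds do not decide the question. They concern the worst-case hardness of the problem \cite{PSZ22}, or estimation under dense noise \cite{DGKPX26}, whereas the instances at issue here are solved exactly by a linear program.

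\textbf{Our Contributions}: We show that the guarantee extends to arbitrarily small redundancy, but with a polynomially worse dependence than that of $L_1$ regression, and we identify this dependence. Write $m=n-p$.

a) On Gaussian designs with $\beta=\alpha$, \alg tolerates $\alpha=\Theta(\delta^3/\log(2/\delta))$ (Corollary~\ref{cor:law}). Equivalently, to correct $k$ corruptions with $1\ll k\ll p$, it needs
\[
n-p\;\asymp\;\bigl(p^2k\log(p/k)\bigr)^{1/3}
\]
extra samples, where $L_1$ regression needs $O(k\log(p/k))$. For small $\delta$, the threshold for convergence from every start has leading constant exactly $1/12$. From the least squares start used in \cite{BJK15}, the constant lies between $1/12$ and $1/6$.

b) Trimming more points does not close the gap. For every $\beta$, a fraction $11\delta\beta^{2/3}$ of corruptions stalls the algorithm at its second iterate (Theorem~\ref{thm:beta}).

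c) Every design in general position has a spurious fixed point with at most $1+\bar\delta m^2/p$ corruptions, where $1-\bar\delta$ is the smallest leverage (Theorem~\ref{thm:all}). The convergence proof in \cite{BJK15} works from any start, so this limits every guarantee of that kind, whatever replaces SSC and SSS.

The exponent has a simple explanation. A retained point has leverage about $1-\delta$, so its residual shows only a $\delta$ fraction of its corruption. A rejected clean point shows the full prediction error, which is about $\sqrt{k/m}$ when $k$ corruptions of unit size are retained. The clean point looks worse once $k\gtrsim m\delta^2=n\delta^3$. That leverage can mask outliers is classical \cite{SO11}, as is the fact that thresholding with short steps has many fixed points \cite{BE13}. To our knowledge, the resulting limit on recovery has not been determined before.

\textbf{Paper Organization}: Sections~\ref{sec:form} and~\ref{sec:res} set up the problem and compute the residuals of \alg. Section~\ref{sec:conv} gives the recovery guarantees. Sections~\ref{sec:all} and~\ref{sec:gauss} give lower bounds for arbitrary and Gaussian designs. The longer proofs are in the appendices.

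\section{Problem Formulation}\label{sec:form}

We work in the model \eqref{eq:model}, with $X$ of rank $p<n$, and put
\[
m=n-p,\qquad \delta=m/n,\qquad k=\alpha n,\qquad K=\beta n.
\]
Subscripts that are sets denote subvectors and submatrices, $\one_M$ is the indicator vector of $M$, and $\norm{\cdot}$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants.

By \alg we mean the fully corrective algorithm of \cite{BJK15} with tolerance zero. Given a rejected set $T_t$, it lets $\w^{t+1}$ be the least squares fit on the active set $S_t=[n]\setminus T_t$. It then lets $T_{t+1}$ index the $K$ entries of $\y-X^\top\w^{t+1}$ of largest magnitude, and stops if all other entries vanish. The \emph{least squares start} is $T_0=\emptyset$. We say that the algorithm \emph{recovers} $\wo$ if some iterate equals $\wo$.

\begin{defn}[Trap]
A set $T$ of size $K$ is a \emph{trap} for $\vb$ if the least squares fit $\w$ on $S=[n]\setminus T$ is unique, $\w\neq\wo$, and its residuals $\vr=\y-X^\top\w$ satisfy $\min_{i\in T}|r_i|>\max_{i\in S}|r_i|$.
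\end{defn}

\alg never leaves a trap, and scaling $\vb$ makes the error at the trap arbitrarily large. The model $\w$ is also a fixed point of the gradient and hybrid variants in \cite{BJK15}, and a strict local minimum of the trimmed loss.

Let $\kls(X)$ be the largest integer such that, for every $K\le\kls(X)$, \alg recovers $\wo$ from the least squares start whenever $\norm{\vb}_0\le K$. Define $\kany(X)\le\kls(X)$ in the same way, requiring recovery from every $T_0$ of size at most $K$.

A \emph{Gaussian design} has independent columns $\x_i\sim\mathcal N(\mathbf 0,\Sigma)$, for any invertible $\Sigma$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. The parameters $\delta,\alpha,\beta$ may be fixed or may vary with $n$.

\section{The Residuals of \alg}\label{sec:res}

Let $P=I-X^\top(XX^\top)^{-1}X$ be the orthogonal projection onto $\ker X$. Its diagonal entries are one minus the leverages, and their average is $\delta$. We normalize it as $G=P/\delta$. For a Gaussian design, $\ker X$ is a uniformly random $m$-dimensional subspace, whatever $\Sigma$ is. Eliminating $\wo$ through $P$ is a standard device \cite{CT05,SO11,BJKK17}.

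\begin{lem}\label{lem:res}
Suppose $P_{TT}$ is invertible, or equivalently that $X_S$ has rank $p$, where $S=[n]\setminus T$. Let $\ve$ be the unique vector with $\ve_S=\vb_S$ and $(P\ve)_T=\mathbf 0$. Then the least squares fit $\w$ on $S$ and its residuals satisfy
\[
X^\top(\w-\wo)=(I-P)\ve,\qquad \vr_S=(P\ve)_S,\qquad \vr_T=\vb_T-\ve_T.
\]
\end{lem}
\begin{proof}
Fitting on $S$ amounts to minimizing $\norm{\ve-X^\top(\w-\wo)}^2$ over $\w$ and over $\ve$ with $\ve_S=\vb_S$. Minimizing over $\w$ gives the first identity and leaves $\ve^\top P\ve$. This is smallest when $(P\ve)_T=\mathbf 0$. Finally, $\vr=\vb-\ve+P\ve$.
\end{proof}

With $\vu=\vb-\ve$, the lemma reads $\vr=\vu+\delta G(\vb-\vu)$. So \alg is Foucart's Hard Thresholding Pursuit \cite{Fou11} for the Gram matrix $G$, run with step length $\delta$ in place of $1$. We therefore use the following constants from \cite{CT05}.

\begin{defn}[Isometry and Orthogonality Constants]
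Let $\eps_s$ be the maximum of $\norm{G_{UU}-I}$ over sets $U$ of size at most $s$. Let $\theta_s$ be the maximum of $\norm{G_{FM}}$ over disjoint sets $F,M$ of size at most $s$. Note that $\theta_s\le\eps_{2s}$.
\end{defn}

\section{Convergence Guarantees}\label{sec:conv}

We begin with a condition on a fixed design that can hold when $n$ is barely larger than $p$.

\begin{thm}\label{thm:fixed}
Let $\eps=\eps_{3K}$ and $\theta=\theta_K$, and suppose that $\zeta:=(\theta/\delta+5\eps)/(1-\eps)$ lies in $[0,1)$. Then for every $\wo$, every $\vb$ with $\norm{\vb}_0\le K$ and every $T_0$ of size at most $K$,
\[
\norm{X^\top(\w^{t+1}-\wo)}\le2\zeta^t\norm{\vb}.
\]
Moreover, $\w^{t+1}=\wo$ as soon as $\zeta^t\norm{\vb}<\min\{|b_i|:b_i\ne0\}$.
\end{thm}
\begin{proof}[Proof (Sketch)]
Let $E$ be the norm of the corruptions in the active set. They produce active residuals of norm about $\delta E$, while the rejected clean points have residuals of norm at most about $\theta E$. Corruptions that remain active must have smaller residuals than the clean points rejected in their place. Hence $E$ shrinks by a factor of about $\theta/\delta$. See Appendix~\ref{app:fixed}.
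\end{proof}

For Gaussian designs, $\theta_K$ is about $2\sqrt{K\log(n/K)/m}$. This equals $\delta$ when $K$ is about $k_0/12$, where
\[
k_0:=\frac{n\delta^3}{\log(1/\delta)}=\frac{m^3}{n^2\log(n/m)}.
\]

\begin{thm}\label{thm:pos}
Let $X$ be a Gaussian design.
\begin{enumerate}
\item[(a)] For any $\delta$, if $K\le c\,n\delta^3/\log(2/\delta)$, then w.h.p.\ Theorem~\ref{thm:fixed} applies with $\zeta\le1/2$.
\item[(b)] For every $\eta\in(0,1)$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $K\le(1-\eta)k_0/12$, then w.h.p.\ Theorem~\ref{thm:fixed} applies with $\zeta\le1-\eta/5$.
\end{enumerate}
\end{thm}

\begin{remark}
The SSC and SSS constants cannot reach this regime. The condition in \cite{BJK15} is $(1+\sqrt2)\Lambda_\beta<\lambda_{1-\beta}$. Here, after any linear change of coordinates, $\Lambda_\beta$ bounds the eigenvalues of $X_TX_T^\top$ from above for $|T|=K$, and $\lambda_{1-\beta}$ bounds those of $X_SX_S^\top$ from below for $|S|=n-K$. Choosing $i$ with $P_{ii}\le\delta$ gives
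\[
\Lambda_\beta/\lambda_{1-\beta}\ge\x_i^\top(XX^\top-\x_i\x_i^\top)^{-1}\x_i=1/P_{ii}-1\ge1/\delta-1.
\]
The condition therefore fails for every design with $\delta\le1/\sqrt2$.
\end{remark}

\section{Lower Bounds for Arbitrary Designs}\label{sec:all}

One might hope that a better design would avoid the loss in Theorem~\ref{thm:pos}. The next result shows that a polynomial loss is always present. We say that $X$ is in \emph{general position} if any $p$ of its columns are linearly independent, and we put $\bar\delta=\max_iP_{ii}\in[\delta,1]$.

\begin{thm}\label{thm:all}
Let $p\ge2$ and let $X$ be in general position. For every $1\le K<m$ there is a vector $\vb$ with
\[
\norm{\vb}_0\le1+\bar\delta\,m^2/p
\]
that has a trap of size $K$.
\end{thm}

As a fraction of $n$, this is at most $1/n+\delta^2/(1-\delta)$ for every such design. When $\delta\le1/2$ and $\bar\delta=O(\delta)$, it is $1/n+O(\delta^3)$. So for global convergence, Gaussian designs are within a logarithmic factor of the best design with balanced leverages.

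The proof takes an active set that is optimal under single exchanges, the notion used by Hawkins \cite{Haw94}. It also uses an averaging step familiar from greedy column removal \cite{AB13}.

\begin{proof}
Let $j=\lfloor\bar\delta m^2/p\rfloor+1$. We may take $\wo=\mathbf 0$.

Suppose first that $K+j>m$. Partition $[n]$ into sets $N,M,T$ of sizes $p-1$, $m-K+1\le j$ and $K$. Take $\w\ne\mathbf 0$ orthogonal to the points of $N$, and let $b_i=\ip{\x_i}{\w}$ on $M$ and $b_i=0$ elsewhere. The residuals of $\w$ vanish on $N\cup M$. By general position they vanish nowhere on $T$, so $T$ is a trap.

Now let $K+j\le m$, and let $M$ index the $j$ smallest diagonal entries of $P$. Consider signs $\sigma\in\{\pm1\}^M$ and sets $N\subset[n]\setminus M$ of size $n-K-j\ge p$. With $\vf=X_M\sigma$ and $C_N=X_NX_N^\top$, choose $(\sigma,N)$ to maximize
\begin{equation}\label{eq:phi}
\Phi=\vf^\top C_N^{-1}\vf=\max_{\vu\in\R^p}\Bigl\{2\ip{\vf}{\vu}-\sum_{l\in N}\ip{\x_l}{\vu}^2\Bigr\}.
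\end{equation}
Let $T$ be the complement of $M\cup N$, and put $\w=C_N^{-1}\vf$ and $z_i=\ip{\x_i}{\w}$. Set $b_i=z_i+\sigma_i$ on $M$ and $b_i=0$ elsewhere. The residuals of $\w$ are $\sigma_i$ on $M$ and $-z_i$ elsewhere. Since $X_M\sigma-C_N\w=\mathbf 0$, the model $\w$ is the least squares fit on $M\cup N$. It remains to show, for each $i\in T$, that $|z_i|>1$ and that $|z_i|>|z_l|$ for all $l\in N$.

For any $i\notin N$ we have $C_N\preceq XX^\top-\x_i\x_i^\top$, and so
\begin{equation}\label{eq:lev}
1+\x_i^\top C_N^{-1}\x_i\ge1/P_{ii}.
\end{equation}
The average of $P_{ll}$ over $M$ is at most $\delta$. Averaging over signs, and then using \eqref{eq:lev} and convexity, gives
\[
\Phi\ge\sum_{l\in M}\x_l^\top C_N^{-1}\x_l\ge j(1/\delta-1)=jp/m>\bar\delta m.
\]

Fix $i\in T$. Let $\Phi'$ and $z'_l$ be the corresponding quantities for $N'=N\cup\{i\}$, with the same $\vf$. The Sherman--Morrison formula and \eqref{eq:lev} give
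\[
\Phi-\Phi'=\frac{z_i^2}{1+\x_i^\top C_N^{-1}\x_i}\le\bar\delta z_i^2.
\]
By the same formula, deleting $l$ from $N'$ increases $\Phi'$ by $(z'_l)^2/d_l$, where $d_l=1-\x_l^\top C_{N'}^{-1}\x_l>0$. Maximality of $N$ thus gives $(z'_l)^2\le d_l(\Phi-\Phi')$ for all $l\in N'$. We have $\sum_{l\in N'}(z'_l)^2=\Phi'$ and $\sum_{l\in N'}d_l=|N'|-p\le m-1$. Summing gives $\Phi'\le(m-1)(\Phi-\Phi')$, that is, $\Phi\le m(\Phi-\Phi')$. Therefore $z_i^2\ge\Phi/(\bar\delta m)>1$. In particular $\w\ne\mathbf 0$.

Finally, suppose that $|z_l|\ge|z_i|$ for some $l\in N$, and replace $l$ by $i$ in $N$. The new objective in \eqref{eq:phi} has value at least $\Phi$ at $\vu=\w$. Its gradient there is $2(z_l\x_l-z_i\x_i)$, which is nonzero because $z_i\neq0$ and $\x_i,\x_l$ are independent. Its maximum thus exceeds $\Phi$, a contradiction.
\end{proof}

\section{Lower Bounds for Gaussian Designs}\label{sec:gauss}

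Theorem~\ref{thm:all} does not say whether the algorithm reaches the trap, and it misses the logarithm in Theorem~\ref{thm:pos}. We now settle both points for Gaussian designs. The next lemma turns a vector $\ve$ into a trap, and leads \alg into it with one large corruption. Let $\vc$ denote the first column of $P$.

\begin{lem}\label{lem:build}
Let $|T|=K$ with $P_{TT}$ invertible, and let $S=[n]\setminus T$. Suppose that $(P\ve)_T=\mathbf 0$ and $P\ve\ne\ve$.
\begin{enumerate}
\item[(a)] $T$ is a trap for some $\vb$ supported on $\supp(\ve_S)\cup\{i\in T:|e_i|\le\norm{P\ve}_\infty\}$.
\item[(b)] Suppose also that $1\in T$ and $\min_{i\in T}|c_i|>\max_{i\in S}|c_i|$. After a large enough number is added to $b_1$, the set $T$ is still a trap, and the least squares start gives $T_1=T$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\tau=\norm{P\ve}_\infty$ and $\vb_S=\ve_S$. For $i\in T$, set $b_i=0$ if $|e_i|>\tau$, and $b_i=e_i+\tau+1$ otherwise. Part (a) then follows from Lemma~\ref{lem:res}. Adding $R$ to $b_1$ leaves the fit on $S$ unchanged and adds $R$ to $r_1$. The residual vector of the fit on all points becomes $P\vb+R\vc$. Taking $R$ large proves (b).
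\end{proof}

Our first application allows any trimming level.

\begin{thm}\label{thm:beta}
There is an absolute constant $\delta_0>0$ with the following property. Let $X$ be a Gaussian design with $\delta\le\delta_0$ and $m/\log n\to\infty$. Let $1\le K<m$ and $k\to\infty$. If
\[
\alpha\ge11\,\delta\,\beta^{2/3},
\]
then w.h.p.\ there is $\vb$ with $\norm{\vb}_0\le k$ for which the set $T_1$ reached from the least squares start is a trap.
\end{thm}

\begin{remark}
If $m\le K<n$, the fit on any active set interpolates it. Two corruptions then defeat the algorithm: a large one that determines $T_1$, and a small one outside $T_1$. Otherwise $\beta<\delta$. So under the hypotheses of Theorem~\ref{thm:beta}, no value of $\beta$ tolerates $\alpha\ge11\delta^{5/3}$.
\end{remark}

When $\beta=\alpha$, the adversary gains a further logarithm by choosing where to corrupt.

\begin{thm}\label{thm:sharp}
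For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Let $X$ be a Gaussian design with $\delta\le\delta_0$ and $m/\log n\to\infty$. Let $K=k<m$ and $k\to\infty$.
\begin{enumerate}
\item[(a)] If $k\ge(1+\eta)k_0/12$, then w.h.p.\ some $\vb$ with $\norm{\vb}_0\le k$ has a trap.
\item[(b)] If $k\ge(1+\eta)k_0/6$, then w.h.p.\ there is $\vb$ with $\norm{\vb}_0\le k$ for which the set $T_1$ reached from the least squares start is a trap.
\end{enumerate}
\end{thm}
\begin{proof}[Proof (Sketch)]
We look for a rejected set $F$ and a slightly smaller corrupted set $M$ such that the entries of $G_{FM}$ have a large average. When this average nearly attains the bound given by the operator norm, the vector $G_{FM}\one_M$ must be nearly constant. Almost every point of $F$ then has a residual above $\delta$, and we corrupt the few exceptions. In (a) both sets are free. In (b) the set $F$ is dictated by $\vc$, which halves the logarithm of the number of choices. See Appendix~\ref{app:sharp}.
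\end{proof}

\begin{cor}[The Cubic Law]\label{cor:law}
Let $X$ be a Gaussian design with $n\delta^3/\log(2/\delta)\to\infty$. Then w.h.p.
\[
\frac{c\,n\delta^3}{\log(2/\delta)}\le\kany(X)\le\kls(X)\le\frac{C\,n\delta^3}{\log(2/\delta)}.
\]
For every $\eta>0$, if $\delta\le\delta_0(\eta)$, then w.h.p.\ also
\[
(1-\eta)\frac{k_0}{12}\le\kany(X)\le(1+\eta)\frac{k_0}{12},\qquad \kls(X)\le(1+\eta)\frac{k_0}{6}.
\]
\end{cor}
\begin{proof}
The hypothesis forces $m\gg n^{2/3}$, so Theorems~\ref{thm:pos} and~\ref{thm:sharp} give everything except the upper bound for $\delta$ bounded away from zero. In that case, note that some nonzero $X^\top\vu$ has only $m+1$ nonzero entries. Splitting it into two halves gives two models with the same responses, so $\kls(X)\le m/2$.
\end{proof}

\begin{remark}
The loss comes from comparing active and rejected residuals on one scale. If active residuals are divided by $\delta$ before thresholding, the iteration becomes Hard Thresholding Pursuit with unit step. That algorithm recovers all $K$-sparse vectors when $\eps_{3K}<1/\sqrt3$ \cite{Fou11}. By Lemma~\ref{lem:rand}, this change restores the order $\delta/\log(2/\delta)$ of $L_1$ regression on Gaussian designs.
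\end{remark}

\begin{remark}
Two questions about the least squares start remain open: the exact constant in $[1/12,1/6]$, and whether some $\beta\gg\alpha$ attains the exponent $5/3$. Our constructions use the adversary's knowledge of $X$, so they do not conflict with the experiments of \cite{BJK15} on random corruptions.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The argument follows the pattern of \cite{Fou11}, but treats active and rejected coordinates separately. The hypothesis implies $\eps<1/6$, so Lemma~\ref{lem:res} applies to every set of size at most $K$.

Consider a step from $T$ to $T'$. Let $B=\supp\vb$, $M=B\setminus T$ and $M'=B\setminus T'$. Put $E=\norm{\vb_M}$ and $\bar E=E/(1-\eps)$. The vector $\ve$ is supported on $T\cup M$, with $\ve_M=\vb_M$ and $\ve_T=-G_{TT}^{-1}G_{TM}\vb_M$. Hence $\norm{\ve_T}\le\theta\bar E$ and $\norm{\ve}\le E+\theta\bar E\le\bar E$.

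The set $U=T\cup M\cup T'$ has at most $3K$ elements. Outside $T$ we have $\vr=\delta\vb+\delta(G-I)\ve$. Therefore
\begin{equation}\label{eq:two}
\norm{(\vr-\vb)_T}\le\theta\bar E,\qquad \norm{(\vr-\delta\vb)_{U\setminus T}}\le\delta\eps\bar E.
\end{equation}
Since $|T'\setminus B|\ge|M'|$ and $T'$ holds the largest residuals,
\[
\norm{\vr_{M'}}\le\norm{\vr_{T'\setminus B}}\le(\theta+\delta\eps)\bar E.
\]
Applying \eqref{eq:two} again gives
\[
\norm{\vb_{M'\setminus T}}\le(\theta/\delta+2\eps)\bar E,\qquad
\norm{\vb_{M'\cap T}}\le(2\theta+\delta\eps)\bar E\le3\eps\bar E.
\]
Thus $\norm{\vb_{M'}}\le\zeta E$, and by induction $\norm{\vb_{S_t}}\le\zeta^t\norm{\vb}$. The error bound follows from $\norm{(I-P)\ve}\le\bar E\le2E$. Once $\norm{\vb_{S_t}}$ is below every nonzero $|b_i|$, it is zero.

The algorithm cannot stop at a wrong model. If it stops at $\w$, then $X^\top(\w-\wo)$ is a $2K$-sparse vector in $\ker P$, and this vector is zero because $\eps<1$.\qed

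\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

From here on $\eta$ is fixed, and $o(1)$ denotes a quantity that can be made arbitrarily small by taking $\delta_0$ small and then $n$ large. We use the facts (F1)--(F5) and Lemma~\ref{lem:rand} of Appendix~\ref{app:supp}.

(a) If $c$ is small, then $K\log(en/K)$ is at most a small multiple of $n\delta^3=m\delta^2$. Lemma~\ref{lem:rand}(a) then gives $\theta\le\eps\le\delta/14$, so $\zeta\le6/13$.

(b) The function $s\mapsto s\log(n/s)$ increases on $(0,n/e)$. For fixed $a>0$ and $s=ak_0$ it equals
\begin{equation}\label{eq:scale}
ak_0\bigl(3\log(1/\delta)+\log\log(1/\delta)-\log a\bigr)=(3a+o(1))\,m\delta^2,
\end{equation}
and the $o(1)$ term is positive for small $\delta$. Hence $4K\log(n/K)\le(1-\eta/2)m\delta^2$. Lemma~\ref{lem:rand} gives $\eps=O(\delta)$ and $\theta/\delta\le(1+o(1))(1-\eta/4)$. So $\zeta\le1-\eta/5$.\qed

\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

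Let $j=\min\{\lfloor k/10\rfloor,m\}$. Then $j\to\infty$, and $j\ge m\beta^{2/3}$ for large $n$. Let $T$ index the $K$ largest entries of $\vc$ in magnitude; almost surely there are no ties. By Lemma~\ref{lem:rand}(a), w.h.p.\ $\eps_2<1/2$, so that $1\in T$ and $P_{ii}\le2\delta$ for all $i$. Put $F=T\setminus\{1\}$ and $S=[n]\setminus T$.

Let $\vc'$ be $\vc$ without its first coordinate. Its direction is uniform on the sphere. By (F3) and a union bound over subsets, if $\delta_0$ is small then w.h.p.
\begin{equation}\label{eq:spread}
\norm{\vc'_U}^2\le\norm{\vc'}^2/5\quad\text{whenever }|U|\le3\delta_0n.
\end{equation}

The space $V=\ker X$ is the orthogonal sum of the line through $\vc$ and $V'=\{\vu\in V:u_1=0\}$. Given $\vc$, the law of $V$ is invariant under rotations that fix $\vc$ and the first coordinate vector. So $V'$ is a uniform $(m-1)$-dimensional subspace of $(\vc')^\perp\subset\R^{n-1}$. We may therefore write
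\[
V'=\{\vu:\ip{\vc'}{\vu}=0,\ Y\vu=\mathbf 0\},
\]
where $Y$ is a standard Gaussian $(p-1)\times(n-1)$ matrix independent of $\vc$. Let $Q$ be the orthogonal projection of $\R^S$ onto $V\cap\R^S$. As this is a subspace of $V$, we have $Q_{ii}\le P_{ii}\le2\delta$.

\textbf{A corruption with small residuals.} Fix $j$ coordinates of $S$. By averaging over signs, some $\pm1$ vector $\vh$ on these coordinates has $\vh^\top Q\vh\le2\delta j$. While some $i\in S$ has $|(Q\vh)_i|>4\delta$, minimize $\vh^\top Q\vh$ over the single coordinate $h_i$. Each such step lowers the value by $(Q\vh)_i^2/Q_{ii}>8\delta$, so there are at most $j/4$ steps. We obtain a vector $\vh$, determined by $\vc$ and $Q$, with
\[
\norm{\vh}_0\le5j/4,\qquad\norm{\vh}^2\ge3j/4,\qquad\norm{Q\vh}^2\le2\delta j,\qquad\norm{Q\vh}_\infty\le4\delta.
\]

The vector $\z_S=(I-Q)\vh$ is orthogonal to $V\cap\R^S$. Hence $\z_S=a\vc_S+Y_S^\top\vv$ for unique $a\in\R$ and $\vv\in\R^{p-1}$. Put $\z_F=a\vc_F+Y_F^\top\vv$, and choose $z_1$ so that $\z\perp\vc$. Then $\z\perp V$. The vector $\ve=\z+Q\vh$ thus satisfies
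\[
P\ve=Q\vh,\qquad(P\ve)_T=\mathbf 0,\qquad\ve_S=\vh,\qquad\ve_F=\z_F.
\]

\textbf{The prediction error is large.} Let $\tilde\z$ be the component of $\z_S$ orthogonal to $\vc_S$. By \eqref{eq:spread}, the support of $\vh$ carries at most a quarter of $\norm{\vc_S}^2$. For $\delta\le1/32$ this gives
\[
\norm{\tilde\z}^2=\norm{\vh}^2-\norm{Q\vh}^2-\frac{\ip{\vh}{\vc_S}^2}{\norm{\vc_S}^2}\ge\frac34\cdot\frac{3j}4-2\delta j\ge\frac j2.
\]
In particular $P\ve\neq\ve$.

Let $\tilde Y$ be the restriction of $Y_S$ to $\vc_S^\perp$. It is a standard Gaussian $(p-1)\times(n-K-1)$ matrix with kernel $V\cap\R^S$, and $\tilde\z=\tilde Y^\top\vv$. Given this kernel, the restriction of $\tilde Y^\top\tilde Y$ to the row space is rotation invariant and has the spectrum of $\tilde Y\tilde Y^\top$. It is therefore a Wishart matrix with $n-K-1$ degrees of freedom. By (F5), $\norm{\tilde\z}^2/\norm{\vv}^2$ has the $\chi^2$ law with $m-K+1\le m$ degrees of freedom. So w.h.p.\ $\norm{\vv}^2\ge j/(4m)$.

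\textbf{Counting corruptions.} The pair $(a,\vv)$ is determined by $\vc$ and $Y_S$. Given these, the entries $e_i$ for $i\in F$ are independent Gaussians of variance $\norm{\vv}^2$. The conditional expected number of them in $[-4\delta,4\delta]$ is at most
\[
K\cdot\frac{8\delta}{\sqrt{2\pi}\norm{\vv}}\le7K\delta\sqrt{m/j}=7\beta m^{3/2}/\sqrt j\le7j.
\]
By Chernoff's bound, w.h.p.\ there are at most $8j$. Lemma~\ref{lem:build} now gives the required $\vb$, with $\norm{\vb}_0\le5j/4+8j+1\le10j\le k$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We first show that a nearly extremal block of $G$ yields a trap.

\begin{lem}\label{lem:block}
Let $\delta\le1/2$, $\eps_{3k}\le\eps\le1/4$ and $\xi\in(0,1]$. Let $|T|=k$, let $F\subset T$ have size $f\ge1$, and let $M$ be disjoint from $T$ and of size $1\le j\le k$. Suppose that $\Theta$ and $\kappa$ satisfy
\[
\norm{G_{FM}}\le\Theta,\qquad\one_F^\top G\one_M\ge(1-\kappa)\Theta\sqrt{fj},\qquad\mu:=\Theta\sqrt{j/f}\ge(1+\xi)\delta.
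\]
Then there is a vector $\ve$ with $(P\ve)_T=\mathbf 0$, $P\ve\ne\ve$ and $\norm{P\ve}_\infty=\delta$. It has at most $j+3\eps k$ nonzero entries outside $T$, and
\[
\#\{i\in F:|e_i|\le\delta\}\le(16\kappa+32\eps^4/\delta^2)\,k/\xi^2.
\]
\end{lem}
\begin{proof}
For $U\supset T\cup M$ with $|U|\le3k$, let $\ve$ maximize $2\ip{\one_M}{\ve}-\ve^\top G\ve$ among vectors supported on $U$. Then $G\ve$ agrees with $\one_M$ on $U$, and the maximum lies in $[j/(1+\eps),\,j/(1-\eps)]$.

Start with $U=T\cup M$. While some $i\notin U$ has $|(G\ve)_i|>1$, add $i$ to $U$. This raises the maximum by at least $(G\ve)_i^2/G_{ii}>1/(1+\eps)$. So the process ends after at most $2\eps j/(1-\eps)\le3\eps k<k$ additions. At that point $(P\ve)_T=\mathbf 0$ and $\norm{P\ve}_\infty=\delta$. Also $\norm{P\ve}^2\le(1+\eps)\delta\norm{\ve}^2<\norm{\ve}^2$.

Write $G_{UU}=I+\Delta$. From $(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}$ we get $\norm{\ve_F+G_{FM}\one_M}\le2\eps^2\sqrt k$. Expanding the square and using the hypotheses,
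\[
\norm{G_{FM}\one_M-\mu\one_F}^2\le\mu^2f-2(1-\kappa)\mu^2f+\mu^2f\le2\kappa\mu^2k.
\]
Hence $\norm{\ve_F+\mu\one_F}^2\le(4\kappa\mu^2+8\eps^4)k$. Each $i\in F$ with $|e_i|\le\delta$ contributes at least $(\mu-\delta)^2\ge\xi^2\mu^2/4$ to the left side. The count follows, since $\mu\ge\delta$.
\end{proof}

If $k\ge11^3n\delta^3$, both parts of the theorem follow from Theorem~\ref{thm:beta}. So assume $k_0/12\le k\le11^3n\delta^3$, and put
\[
L=\log(n/k),\qquad\xi=\eta/10,\qquad\gamma=\xi^2/4,\qquad j=\lfloor(1-\gamma)k\rfloor.
\]
Then $L=(3+o(1))\log(1/\delta)$. By Lemma~\ref{lem:rand}(a), w.h.p.\ $\eps_{3k}\le\eps:=C\sqrt{kL/m}$. Since $\eps=O(\delta\sqrt{\log(1/\delta)})$, both $\eps$ and $\eps^4/\delta^2$ are $o(1)$.

In each part we will find, w.h.p., sets $T,F,M$ with $|T\setminus F|\le1$ that satisfy the first two hypotheses displayed in Lemma~\ref{lem:block}, with
\begin{equation}\label{eq:goal}
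\kappa\le\gamma^2/8+o(1),\qquad\mu^2\ge(1-o(1))(1-\gamma)^2(1+\eta)\delta^2.
\end{equation}
In (b), the set $T$ will index the $k$ largest entries of $\vc$, and $T\setminus F=\{1\}$. This suffices. The bound on $\mu$ implies $\mu\ge(1+\xi)\delta$, so Lemmas~\ref{lem:block} and~\ref{lem:build} give the required $\vb$, with
\[
\norm{\vb}_0\le(1-\gamma)k+2\gamma^2k/\xi^2+o(k)+1=(1-\gamma/2+o(1))k\le k.
\]

\subsection{Part (b): the least squares start}

Let $T$ index the $k$ largest entries of $\vc$ in magnitude. When $\eps_{3k}<1/2$ it contains $1$. Put $F=T\setminus\{1\}$, $S=[n]\setminus T$ and $\vv=\vc_S/\norm{\vc_S}$. Given $\vc$, the law of $P$ is invariant under rotations of $\R^S$ that fix $\vv$. So for each unit vector $\vu$ supported on $F$ and determined by $\vc$,
\[
(P\vu)_S=a\vv+\rho\om,
\]
where $\rho\ge0$ and $\om$ is conditionally uniform on the unit sphere of $\R^S\cap\vv^\perp$. This space has dimension $(1-o(1))n$.

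On the event $\eps_{3k}\le\eps$ we have $\norm{P\vu}^2=(1+o(1))\delta$ and $\norm{\vc}^2=(1+o(1))\delta$. The vectors $(P\vu)_T$ and $\vc_T$ have norm at most $2\delta$, and $|\ip{P\vu}{\vc}|=|(P\vu)_1|\le\eps\delta$. It follows that
\[
\norm{\vc_S}^2\ge\delta/2,\qquad|a|\le\frac{\eps\delta+4\delta^2}{\sqrt{\delta/2}}=o(\sqrt\delta),\qquad\rho=(1+o(1))\sqrt\delta.
\]
Every $M\subset S$ of size $j$ has $\norm{\vc_M}\le\eps\delta$, so $\norm{\vv_M}\le\eps\sqrt{2\delta}$. Uniformly in $\vu$ and $M$, therefore,
\begin{equation}\label{eq:dec}
\norm{(G\vu)_M-(\rho/\delta)\,\om_M}=o(\eps)=o\bigl(\sqrt{jL/m}\bigr).
\end{equation}

For the operator norm, we repeat the net argument of Lemma~\ref{lem:rand}(b), using \eqref{eq:dec}. The set $F$ is now fixed, so the union bound has only $\exp(jL+O(k\log L))$ terms. Hence w.h.p., for all $M\subset S$ of size $j$,
\[
\norm{G_{FM}}\le\Theta:=(1+o(1))\sqrt{2jL/m}.
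\]

For the matching lower bound, take $\vu=\one_F/\sqrt f$. Realize $\om$ as the direction of $\vg-\ip{\vg}{\vv}\vv$, with $\vg$ standard Gaussian in $\R^S$. Let $t=(2L-2\sqrt L)^{1/2}$. Since $\Prob[g_i\ge t]\ge e^{-t^2/2}/(6t)$ for $t\ge1$, the expected number of coordinates with $g_i\ge t$ is at least $ke^{\sqrt L}/(12t)\ge2k$. So w.h.p.\ we can choose $M$ to consist of $j$ of them. Also w.h.p.\ $|\ip{\vg}{\vv}|\le\sqrt k$ and $\norm{\vg}\le(1+o(1))\sqrt n$. Then
\[
\ip{\one_M}{\om}\ge\frac{jt-\sqrt{kj}}{\norm{\vg}}\ge(1-o(1))\,j\sqrt{2L/n}.
\]
By \eqref{eq:dec}, $\one_F^\top G\one_M\ge(1-o(1))\Theta\sqrt{fj}$, so $\kappa=o(1)$. Finally, $\mu^2=(1+o(1))(1-\gamma)^2\cdot2kL/m$, and \eqref{eq:scale} gives $2kL\ge(1+\eta)m\delta^2$. This proves \eqref{eq:goal}.

\subsection{Part (a): an arbitrary start}

Here $T=F$ has size $k$. By Lemma~\ref{lem:rand}(b), w.h.p.\ the value $\Theta=(1+o(1))\sqrt{2(k+j)L/m}$ is valid for all disjoint $F,M$. We claim that w.h.p.\ some such pair satisfies
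\begin{equation}\label{eq:las}
\one_F^\top G\one_M\ge(1-o(1))\sqrt{kj}\,\Bigl(4\sqrt{kj}\,L/m\Bigr)^{1/2}.
\end{equation}
Given the claim, we may take
\[
1-\kappa=(1-o(1))\Bigl(\frac{2\sqrt{kj}}{k+j}\Bigr)^{1/2}=(1-o(1))\Bigl(1+\frac{\gamma^2}{4(1-\gamma)}\Bigr)^{-1/4}\ge1-\gamma^2/8-o(1).
\]
Also $\mu^2\ge(1-o(1))(1-\gamma)^2\cdot4kL/m$, and \eqref{eq:scale} gives $4kL\ge(1+\eta)m\delta^2$. So \eqref{eq:goal} holds.

The claim is an analogue, for random projections, of the large average submatrix problem for independent Gaussian entries \cite{BDN17}. We combine a second moment bound with concentration, as in \cite{Fri90}. We then pass from Gaussian to orthogonal matrices by a contraction argument, as in \cite{MP81}.

\textbf{Setup.} Let $q=\lfloor n/(kL)\rfloor$, so that $\log q=(1-o(1))L$. Fix $k+j$ disjoint blocks of $q$ indices. Let $H$ be the union of the first $k$ blocks, and let $J=[n]\setminus H$. We let $F$ take one index from each of the first $k$ blocks, and $M$ one from each of the others.

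We can write $P=Z^\top(ZZ^\top)^{-1}Z$ with $Z$ a standard Gaussian $m\times n$ matrix. Since $|H|\le n/L$, (F3) gives $\norm{P_{HH}}\le\norm{Z_H}^2/s_{\min}(Z)^2=o(1)$ w.h.p. Fix any $P$ with this property and with $\eps_{3k}\le\eps$.

The vectors $\va_F=(P\one_F)_J$ lie in a subspace $W\subset\R^J$ of dimension at most $m$. Since $\norm{(P\one_F)_H}^2\le\norm{P_{HH}}\norm{P\one_F}^2=o(\delta k)$, they satisfy
\begin{equation}\label{eq:gram}
\ip{\va_F}{\va_{F'}}=\delta\bigl(|F\cap F'|+o(k)\bigr).
\end{equation}
For a linear map $A:W\to\R^J$, define $\Gamma(A)=\max_{F,M}\ip{\one_M}{A\va_F}$. This function is convex and positively homogeneous. It is $(1+o(1))\sqrt{kj\delta}$-Lipschitz in the Frobenius norm.

\textbf{Gaussian maps.} Let $Y:W\to\R^J$ be standard Gaussian, and let $t^2=4\sqrt{kj}\log q$. Let $\mathcal Z$ count the pairs $(F,M)$ for which the standard normal variable $\ip{\one_M}{Y\va_F}/(\sqrt j\norm{\va_F})$ is at least $t$.

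Two standard normal variables with correlation $\varrho$ both exceed $t$ with probability at most $e^{-t^2/(1+\varrho)}$, as one sees from their sum. Each does so with probability at least $e^{-t^2/2}/(6t)$. For two pairs with overlaps $s=|F\cap F'|$ and $s'=|M\cap M'|$, \eqref{eq:gram} gives $\varrho\le ss'/(kj)+o(1)$. Using $x/(1+x)\le\sqrt x/2$, we get
\[
\frac{t^2\varrho}{1+\varrho}\le2\sqrt{ss'}\log q+o(t^2)\le(s+s')\log q+o(t^2).
\]
For two independent uniform pairs, $s+s'$ is binomial with parameters $k+j$ and $1/q$. Hence $\E q^{s+s'}\le2^{k+j}$, and
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}\le36t^2\,4^k\,e^{o(t^2)}=e^{o(t^2)}.
\]
So with probability at least $e^{-o(t^2)}$ we have $\mathcal Z>0$, and then $\Gamma(Y)\ge(1-o(1))t\sqrt{kj\delta}$. By (F4), this is possible only if $\E\Gamma(Y)\ge(1-o(1))t\sqrt{kj\delta}$.

\textbf{Orthogonal maps.} Write $Y=OD$, where $D=(Y^\top Y)^{1/2}$ and $O:W\to\R^J$ is a uniform isometry independent of $D$. The map $D/\norm{D}$ is a convex combination of orthogonal maps of $W$, and composing $O$ with any of these preserves its law. Convexity and (F3) give
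\[
\E\Gamma(Y)\le\E\norm{D}\cdot\E\Gamma(O)\le(\sqrt n+\sqrt m)\,\E\Gamma(O).
\]
Thus $\E\Gamma(O)\ge(1-o(1))t\sqrt{kj\delta/n}$. View $O$ as the restriction of a uniform rotation of $\R^J$. Apply (F4) with deviation $L^{-1/4}t\sqrt{kj\delta/n}$. With probability at least $1-2e^{-ck\sqrt L}$,
\[
\Gamma(O)\ge(1-o(1))\,t\sqrt{kj\delta/n}=(1-o(1))\,\delta t\sqrt{kj/m}.
\]
Conjugating $P$ by this rotation gives a projection $\tilde P$ with $\one_M^\top\tilde P\one_F=\ip{\one_M}{O\va_F}$. When $P$ is random, $\tilde P$ has the same law as $P$. This proves \eqref{eq:las} and the theorem.\qed

\section{Supplementary Results}\label{app:supp}

We use the following standard facts. In (F1) and Lemma~\ref{lem:rand}, $P$ projects onto a uniformly random $m$-dimensional subspace of $\R^n$.
\begin{enumerate}
\item[(F1)] For a unit vector $\vu$ and $t\in(0,1)$, $\Prob[|\vu^\top G\vu-1|>t]\le2e^{-mt^2/12}$ \cite{DG03}.
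\item[(F2)] If $\om$ is uniform on the unit sphere of a $d$-dimensional subspace and $\norm{\vu}\le1$, then $\Prob[|\ip{\vu}{\om}|>t]\le2e^{-dt^2/2}$ \cite{Ball97}.
\item[(F3)] A standard Gaussian $a\times b$ matrix with $a\ge b$ has expected norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt b+t$ of $\sqrt a$ \cite{Ver12}.
\item[(F4)] A $1$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. For a uniform element of $SO(d)$, with $d\ge3$ and the Frobenius metric, the bound is $2e^{-cdt^2}$ \cite{Mec19}.
\item[(F5)] If $A$ is a standard $d\times d$ Wishart matrix with $\nu\ge d$ degrees of freedom and $\vu$ is a unit vector, then $1/(\vu^\top A^{-1}\vu)$ has the $\chi^2$ law with $\nu-d+1$ degrees of freedom \cite{Mui82}.
\end{enumerate}

\begin{lem}\label{lem:rand}
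\begin{enumerate}
\item[(a)] If $C\sqrt{s\log(en/s)/m}\le1$, then w.h.p.\ $\eps_s\le C\sqrt{s\log(en/s)/m}$.
\item[(b)] Let $\delta\le\delta_0$, $1\le k\le m$, $L=\log(n/k)$ and $k/2\le j\le k$, and suppose $kL/m=o(1)$. Then w.h.p., for all disjoint $F,M$ of sizes $k$ and $j$,
\[
\norm{G_{FM}}\le(1+o(1))\sqrt{2(k+j)L/m}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) There are at most $(en/s)^s$ sets $U$ of size $s$. The norm of $G_{UU}-I$ is at most twice the maximum of $|\vu^\top G\vu-1|$ over a $1/4$-net of the unit sphere of $\R^U$, and there is such a net of size $9^s$. Apply (F1) and a union bound.

(b) For each $F$ and $M$, take $(1/L)$-nets of the unit spheres of $\R^F$ and $\R^M$. Then $\norm{G_{FM}}$ is at most $(1-2/L)^{-1}$ times the maximum of $|\vh^\top G\vu|$ over net points $\vu\in\R^F$ and $\vh\in\R^M$. Over all $F$ and $M$, the number of such pairs is at most $\exp((k+j)L+O(k\log L))$.

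Fix one pair. By rotation invariance, the component of $P\vu$ orthogonal to $\vu$ is $\rho\om$, where $\om$ is uniform on the unit sphere of $\vu^\perp$. Since $\vh\perp\vu$, we have $\vh^\top G\vu=(\rho/\delta)\ip{\vh}{\om}$. By (a), w.h.p.\ $\rho\le\norm{P\vu}\le(1+o(1))\sqrt\delta$ for all pairs. By (F2) and a union bound, with probability at least $1-2e^{-k\sqrt L}$, all pairs satisfy
\[
\ip{\vh}{\om}^2\le\frac{2}{n-1}\Bigl((k+j)L+O(k\log L)+k\sqrt L\Bigr).
\]
This probability tends to one as $n\to\infty$. Since $L\ge\log(1/\delta_0)$, the right side is $(1+o(1))\,2(k+j)L/n$, and the bound follows.
\end{proof}

\end{document}
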